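\documentclass[12pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\R{{\mathbb R}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\epsilon}
\def\ff{\varphi}
\def\bt{\beta}
\def\la{\lambda}
\def\ga{\gamma}
\DeclareMathOperator{\spn}{span}

\newtheorem{Theorem}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}
\title{The rate of dictionary descent from a single iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy minimization of a smooth convex function with respect to a dictionary is considered. Temlyakov proved that the error after $m$ iterations is at most $C\bt^{-q}m^{1-q}$, where $q$ is the order of smoothness and $\bt$ is a geometric parameter of the dictionary. We give a short proof of this theorem with the same constant. The proof examines only the iteration at which the product of the index and the error is largest. It needs no auxiliary lemma, no optimization of the step and no solution of a recurrence.
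\end{abstract}

\section{Introduction. Known proofs}

{\bf 1.1. The setting.}
Let $X$ be a real Banach space and let $E:X\to\R$ be convex and Fr\'echet differentiable. The task is to approach the value
$$
E^*:=\inf_{x\in D}E(x),\qquad D:=\{x:E(x)\le E(0)\},
$$
using linear combinations of a few elements of a dictionary $\D$. By a dictionary we mean a subset of the unit ball of $X$ with dense span. Throughout the paper $\|x\|\le C_0$ for all $x\in D$.

Convexity enters through the inequality
\begin{equation}\label{conv}
E(y)-E(x)\ge\<E'(x),y-x\>,\qquad x,y\in X.
\end{equation}
With $x=0$ it shows that $E^*$ is finite. Smoothness is measured by the modulus
$$
\rho(E,u):=\frac12\sup_{x\in D,\ \|y\|=1}|E(x+uy)+E(x-uy)-2E(x)|,\qquad u\ge0.
$$
Thus the hypothesis $\rho(E,u)\le\ga u^q$ says that
\begin{equation}\label{smooth}
E(x+h)+E(x-h)-2E(x)\le2\ga\|h\|^q,\qquad x\in D,\quad h\in X.
\end{equation}
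The quality of the dictionary is measured by
\begin{equation}\label{beta}
\bt:=\bt(\D,X):=\inf_{\|F\|_{X^*}=1}\ \sup_{g\in\D}|F(g)|.
\end{equation}
We write $A_1(\D)$ for the closed convex hull of $\{\pm g:g\in\D\}$.

\medskip\noindent
{\bf 1.2. Two greedy algorithms.}
The Weak Chebyshev Greedy Algorithm (WCGA(co)) and the Weak Greedy Algorithm with Free Relaxation (WGAFR(co)) for convex optimization come from \cite{Tco}. Both have a parameter $t\in(0,1]$, start at $G_0:=0$, and perform two steps for $k=1,2,\dots$.

(1) Select $\ff_k\in\D$ with
\begin{equation}\label{greedy}
|\<E'(G_{k-1}),\ff_k\>|\ge t\sup_{g\in\D}|\<E'(G_{k-1}),g\>|.
\end{equation}

(2) Let $G_k$ minimize $E$ on $\spn\{\ff_1,\dots,\ff_k\}$ in the WCGA(co), and on $\spn\{G_{k-1},\ff_k\}$ in the WGAFR(co).

\noindent
Each of these subspaces contains $G_{k-1}$ and $\ff_k$. Hence
\begin{equation}\label{line}
E(G_k)\le E(G_{k-1}+\la\ff_k),\qquad\la\in\R.
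\end{equation}
The case $\la=0$ shows that $E(G_k)$ does not increase, so every $G_k$ lies in $D$.

\medskip\noindent
{\bf 1.3. The rate of convergence and its proofs.}
Our subject is the main optimization result of \cite{Tdd}, which is Theorem 3.1 there.

\begin{Theorem}[Temlyakov]\label{T1.1}
Suppose that $\rho(E,u)\le\ga u^q$ with $1<q\le2$, and that $\bt>0$. Then both algorithms satisfy
$$
E(G_m)-E^*\le C(t,\ga,C_0)\bt^{-q}m^{1-q},\qquad m\ge1.
$$
\end{Theorem}

Write $a_k:=E(G_k)-E^*$. The earlier arguments known to us first establish, for all $k$ and a range of steps $s$, an inequality of the type
\begin{equation}\label{rec}
a_k\le(1-s)a_{k-1}+Ks^q,
\end{equation}
and then accumulate the progress over the iterations. This is done in two ways.

The first way chooses $s$ in terms of $a_{k-1}$. This gives a nonlinear recurrence $a_k\le a_{k-1}-c\,a_{k-1}^{q/(q-1)}$, which is solved by a change of variable and a lemma on numerical sequences. The direct proof in \cite{Tdd} is of this kind, as is the proof of Theorem 2.2 in \cite{Tco}. Under additional convexity assumptions the same scheme is used by Nguyen and Petrova \cite[Lemmas 4.2 and 4.3]{NP} and, for dictionaries with $\bt>0$, by Berasategui, Bern\'a and Falc\'o \cite[Proposition 3.1 and Lemma 3.7]{BBF}. A second proof in \cite{Tdd} reduces Theorem \ref{T1.1} to the results of \cite{Tco} through an estimate for the atomic norm.

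The second way is familiar from the Frank--Wolfe method. It prescribes $s$ to be about $2/k$ and solves the resulting linear recurrence by induction or by a weighted summation. See Jaggi \cite{J} for $q=2$, and Nesterov \cite{N} and Xu \cite{X} for H\"older continuous derivatives. Locatello et al.\ \cite{L1} carried this analysis over to matching pursuit in Hilbert spaces with $q=2$; a bound in terms of the size of the level set is in \cite{L2}.

In Section 2 the accumulation stage is absent. We pick one iteration at which the error falls by at most the fraction $1/k$. There $E$ rises steeply on one side of the current point and cannot fall much on the other side. So the second difference in (\ref{smooth}) is large in comparison with the error, and this already bounds the error.

Several ingredients are borrowed. Estimate (\ref{slope}) below is from \cite{Tdd}, and the joint use of (\ref{conv}) and (\ref{smooth}) is as in \cite[Lemma 1.1]{Tco}. The factor $2/k$ in the trial step comes from the Frank--Wolfe analysis, which is the closest earlier argument. The choice of an extremal index is a common substitute for induction; here it is related to the induction with two cases used by Barron, Cohen, Dahmen and DeVore \cite{BCDD} for the orthogonal greedy algorithm. What we contribute is the reduction of the whole proof to one iteration, which we have not seen elsewhere. The rates themselves are known.

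\section{Rate of convergence with respect to a dictionary}

{\bf 2.1. Dictionaries with $\bt>0$.}
We prove Theorem \ref{T1.1} in an explicit form.

\begin{Theorem}\label{T2.1}
Suppose that $\rho(E,u)\le\ga u^q$ with $1<q\le2$, and that $\bt>0$. Put $A:=2C_0/(t\bt)$. Then the WCGA(co) and the WGAFR(co) satisfy
$$
E(G_m)-E^*\le2\ga(2A)^q\,m^{1-q},\qquad m\ge1.
$$
\end{Theorem}

\begin{proof}
Let $a_j:=E(G_j)-E^*\ge0$. Choose $k\in\{1,\dots,m\}$ for which $ka_k$ is largest, and put $x:=G_{k-1}$. Since $\|y-x\|\le2C_0$ for $y\in D$, relations (\ref{conv}), (\ref{beta}) and (\ref{greedy}) give
\begin{equation}\label{slope}
a_{k-1}\le2C_0\|E'(x)\|_{X^*}\le A\,|\<E'(x),\ff_k\>|.
\end{equation}
Let $h:=\pm(2A/k)\ff_k$, with the sign for which $\<E'(x),h\>\ge0$. By (\ref{conv}) and (\ref{slope}),
$$
E(x+h)-E(x)\ge\<E'(x),h\>\ge2a_{k-1}/k.
$$
By (\ref{line}) and the inequality $ka_k\ge(k-1)a_{k-1}$, which also holds if $k=1$,
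$$
E(x-h)-E(x)\ge a_k-a_{k-1}\ge-a_{k-1}/k.
$$
Adding these two lines and using (\ref{smooth}), we get $a_{k-1}/k\le2\ga(2A/k)^q$. As $q\le2$, it follows that
$$
ma_m\le ka_k\le ka_{k-1}\le2\ga(2A)^qk^{2-q}\le2\ga(2A)^qm^{2-q}.
$$
Division by $m$ finishes the proof.
\end{proof}

Theorem \ref{T1.1} follows with $C(t,\ga,C_0)=2\ga\max(1,4C_0/t)^2$. Nothing is lost in the constant: $2\ga(2A)^q$ is exactly the value that the direct proof in \cite{Tdd} produces. We used only the properties (\ref{greedy}) and (\ref{line}) of the algorithms, so the bound also holds when step (2) is a plain line search along $\ff_k$. The infimum $E^*$ need not be attained.

The proof of Theorem \ref{T1.1} is complete. The rest of the paper shows that the two statements behind the second proof in \cite{Tdd} also take only a few lines.

\medskip\noindent
{\bf 2.2. Arbitrary dictionaries.}
The parameter $\bt$ appeared only in (\ref{slope}). Replacing that line by the corresponding estimate from \cite{Tco}, which we reprove, gives the rate for an arbitrary dictionary.

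\begin{Theorem}\label{T2.2}
Suppose that $\rho(E,u)\le\ga u^q$ with $1<q\le2$. Let $f\in X$ and $B>0$ be such that $f/B\in A_1(\D)$. Then the WCGA(co) and the WGAFR(co) satisfy
$$
E(G_m)-E(f)\le2\ga(2B/t)^q\,m^{1-q},\qquad m\ge1.
$$
\end{Theorem}

\begin{proof}
Now let $a_j:=E(G_j)-E(f)$ and $A:=B/t$. We may assume that $a_m>0$, and then $a_j>0$ for all $j\le m$. Choose $k$ and $x=G_{k-1}$ as before. The point $x$ is either $0$ or a minimizer of $E$ on a subspace, so $\<E'(x),x\>=0$. By (\ref{conv}) and (\ref{greedy}),
$$
a_{k-1}\le-\<E'(x),f\>\le B\sup_{g\in\D}|\<E'(x),g\>|\le A\,|\<E'(x),\ff_k\>|.
$$
This takes the place of (\ref{slope}), and the rest of the proof of Theorem \ref{T2.1} applies unchanged.
\end{proof}

If $E(f)\le E^*+\e$ with $\e\ge0$, we obtain
$$
E(G_m)-E^*\le\max\bigl(2\e,\ 4\ga(2B/t)^qm^{1-q}\bigr).
$$
This is the result of \cite{Tco} in the form quoted as Theorem 1.2 in \cite{Tdd}. Variable weakness parameters, which \cite{Tco} also allows, are not treated here.

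\medskip\noindent
{\bf 2.3. The atomic norm.}
Define
$$
\|x\|_{A_1(\D)}:=\inf\{c>0:x/c\in A_1(\D)\},\qquad
R_1:=\sup_{\|x\|\le1}\|x\|_{A_1(\D)}.
$$
The next identity is obtained in \cite[Subsection 3.3]{Tdd} for uniformly smooth $X$ by constructing a convergent greedy expansion. If one wants only the identity, and not the expansion, then it is a case of the classical duality between convex sets and their support functions. No smoothness is needed.

\begin{Theorem}\label{T2.3}
In any real Banach space, $\bt>0$ implies $R_1=\bt^{-1}$.
\end{Theorem}

\begin{proof}
Let $r>0$. The set $A_1(\D)$ is closed and convex and contains $0$, so it equals $\{x:\|x\|_{A_1(\D)}\le1\}$. Hence $rR_1\le1$ exactly when $A_1(\D)$ contains the ball $\{x:\|x\|\le r\}$. By the Hahn--Banach separation theorem, this inclusion holds exactly when
$$
r\|F\|_{X^*}\le\sup_{x\in A_1(\D)}F(x)=\sup_{g\in\D}|F(g)|\qquad\text{for all }F\in X^*,
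$$
that is, when $r\le\bt$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCDD} A.R. Barron, A. Cohen, W. Dahmen and R.A. DeVore, Approximation and learning by greedy algorithms, Ann. Statist. {\bf 36} (2008), 64--94.

\bibitem{BBF} M. Berasategui, P.M. Bern\'a and A. Falc\'o, Dictionary-restricted first-order descent methods: bounds and convergence rates, arXiv:2603.12209 (2026).

\bibitem{J} M. Jaggi, Revisiting Frank--Wolfe: projection-free sparse convex optimization, Proc. 30th International Conference on Machine Learning (2013), 427--435.

\bibitem{L1} F. Locatello, R. Khanna, M. Tschannen and M. Jaggi, A unified optimization view on generalized matching pursuit and Frank--Wolfe, arXiv:1702.06457 (2017).

\bibitem{L2} F. Locatello, A. Raj, S.P. Karimireddy, G. R\"atsch, B. Sch\"olkopf, S.U. Stich and M. Jaggi, On matching pursuit and coordinate descent, arXiv:1803.09539 (2018).

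\bibitem{N} Yu. Nesterov, Complexity bounds for primal-dual methods minimizing the model of objective function, Math. Program. {\bf 171} (2018), 311--330.

\bibitem{NP} H. Nguyen and G. Petrova, Greedy strategies for convex optimization, arXiv:1401.1754 (2014).

\bibitem{Tco} V.N. Temlyakov, Greedy approximation in convex optimization, arXiv:1206.0392 (2012).

\bibitem{Tdd} V.N. Temlyakov, Dictionary descent in optimization, arXiv:1511.01304 (2015).

\bibitem{X} H.-K. Xu, Convergence analysis of the Frank--Wolfe algorithm and its generalization in Banach spaces, arXiv:1710.07367 (2017).

\end{thebibliography}

\end{document}
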